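# Detectability of Non-uniform Randomized Sampling by Parzen Windows

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study when two non-uniform randomized sampling schemes on $\mathbb R^n$ can be told apart from one sample. The sampling points are drawn independently from shifts of a density by nodes near a grid, and, as in a Parzen window, their labels are forgotten. For every density, the two laws are singular unless the Gaussian Parzen windows of the two node sequences differ by an $L^2$ function. For regular densities, the norm of this difference, truncated at 1, is comparable to the Hellinger distance, and its finiteness characterizes equivalence up to one integer index. Shepp's square summability condition survives the loss of labels when the nodes are separated. When $K$ nodes can meet, equivalence in general forces only summability with exponent $2K$.

## 1 Introduction and Formal Setting

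In randomized sampling, a function on $\mathbb R^n$ is approximated from a sample $\mathbf z=\{(x_i,y_i)\}_{i\in\mathbb Z^n}$ by the Parzen window

$$f_{\mathbf z,\sigma}(x)=\sum_{i\in\mathbb Z^n}y_i\,\Phi\Big(\frac x\sigma,\frac{x_i}\sigma\Big).$$

The points $x_i$ are independent with densities $p(\cdot-t_i)$, and $y_i$ is drawn from a distribution $\rho_{x_i}$ depending only on the position $x_i$. Uniform nodes $t_i=hi$ were treated in [15]. Zhou, Shi, and Zhou [14] allowed $|t_i-hi|\le\Delta$. For windows of order $J$ they obtained the rate $h^{n(J-s)/(n+2J)}$ in $H^s(\mathbb R^n)$, provided that $\Delta$ does not exceed this rate.

The sum $f_{\mathbf z,\sigma}$ does not record which node produced which point. This raises the question of when non-uniform sampling really differs from uniform sampling. The purpose of this paper is to decide which changes of the nodes can be detected once the labels are lost.

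**Definition 1.1** Let $h,\Delta>0$ and let $p$ be a probability density on $\mathbb R^n$. A *node sequence* is a sequence $T=\{t_i\}_{i\in\mathbb Z^n}$ with $|t_i-hi|\le\Delta$. We denote by $P_T$ the law of the *unlabelled sample* $X=\sum_i\delta_{x_i}$. The same notation is used for subfamilies of $T$.

Write $P\sim Q$ for mutual absolute continuity and $P\perp Q$ for singularity. The Hellinger affinity and distance are $\mathcal A(P,Q)=\int\sqrt{dP\,dQ}$ and $d_H=(2-2\mathcal A)^{1/2}$. Attaching the values $y_i$ to $X$ changes none of these. Thus, if $P_T\sim P_{T'}$, every almost sure property of Parzen windows transfers from $T$ to $T'$. If $P_T\perp P_{T'}$, one unlabelled sample decides between them without error.

With labels, the answer is classical. By the theorems of Kakutani [7] and Shepp [11], the laws of the sequences $\{x_i\}$ are singular if $\sum|t_i-t_i'|^2=\infty$. Otherwise they are equivalent, provided that $p$ is positive with finite Fisher information. For Poisson samples the question is settled by the intensities [3].

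For unlabelled perturbations of a lattice, the closest results are those of Holroyd and Soo [6] and Peres and Sly [10], who studied the deletion of finitely many nodes. Yakir [13] recovered a lattice from its perturbation, and crystalline measures are treated in [1]. The spatial averages used there do not see displacements that tend to zero at infinity. Finite unlabelled samples are compared with i.i.d. samples in [4]. Here all nodes may move, and neither node sequence need be periodic.

**Definition 1.2** Let $G(x)=e^{-|x|^2}$. The *Parzen distance* of two node sequences is

$$\mathcal D(T,T')=\Big\|\sum_iG(\cdot-t_i)-\sum_iG(\cdot-t'_i)\Big\|_{L^2(\mathbb R^n)}\in[0,\infty].$$

The largest number of nodes that can meet is $K=\max_x\#\{i:|x-hi|\le\Delta\}$.

So $K=1$ if $\Delta<h/2$, and $K=\lfloor2\Delta/h\rfloor+1$ if $n=1$.

**Definition 1.3** A density $p$ is *regular* if it is positive and smooth and, for some $r_0>0$,

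$$\int_{\mathbb R^n}\sup_{|u|\le r_0}\frac{|D^\alpha p(x+u)|^2}{p(x)}\,dx<\infty\qquad\forall\,\alpha\in\mathbb Z_+^n.$$

Gaussian and Student densities are regular. By the Schwarz inequality, so is the convolution of a regular density with any probability measure. Only derivatives of order at most $2K-1$ will be used.

## 2 Main Results

Throughout, $T,T'$ are node sequences and $\mathcal D=\mathcal D(T,T')$. Positive constants $c,C$ may depend on $n,h,\Delta,p$ and on fixed auxiliary functions, but never on $T,T'$.

**Theorem 2.1** (i) *For every density $p$,*

$$\mathcal A(P_T,P_{T'})\le\exp(-c\,\mathcal D^2).$$

*In particular, $P_T\perp P_{T'}$ if $\mathcal D=\infty$.*

(ii) *If $p$ is regular, then*

$$c\min\{1,\mathcal D\}\le d_H(P_T,P_{T'})\le C\min\{1,\mathcal D\}.$$

Part (i) needs no smoothness or decay of $p$, and it cannot be obtained by comparing expected Parzen windows. Indeed, let $p$ be a Gaussian convolved with the uniform density on $[0,h]^n$. Then $\sum_ip(\cdot-t_i)\equiv h^{-n}$ for every shifted grid $t_i=hi+u$, although different grids give singular laws.

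To express $\mathcal D<\infty$ in terms of displacements, call a bijection $\tau:\mathbb Z^n\setminus A\to\mathbb Z^n\setminus A'$ a *pairing* if $A,A'$ are finite and $|t_i-t'_{\tau(i)}|\to0$ as $|i|\to\infty$. Call it an *$\ell^q$ pairing* if $\sum_i|t_i-t'_{\tau(i)}|^q<\infty$.

**Theorem 2.2** (i) *If there is an $\ell^2$ pairing, then $\mathcal D<\infty$. If $\mathcal D<\infty$, then there is an $\ell^{2K}$ pairing, and the index $\operatorname{ind}(T,T')=\#A-\#A'$ is the same for all pairings.*

(ii) *If $T'$ is the uniform grid, then $\mathcal D<\infty$ if and only if there is an $\ell^2$ pairing. If $\Delta<h/2$, then $c\mathcal D^2\le\sum_i|t_i-t_i'|^2\le C\mathcal D^2$ for all $T,T'$.*

(iii) *For all but countably many values of $\Delta/h$, there are $T,T'$ with $\mathcal D<\infty$ and index zero that have no $\ell^q$ pairing for any $0<q<2K$.*

**Theorem 2.3** *Let $p$ be regular. Then $P_T$ and $P_{T'}$ are either equivalent or singular. If $\mathcal D<\infty$ and $k=\operatorname{ind}(T,T')\ge0$, then $P_{T'}$ is equivalent to the law obtained by deleting any $k$ nodes from $T$. Moreover, the following hold.*

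(i) *If $n\le2$ and $\int|x|^np(x)\,dx<\infty$, then*

$$P_T\sim P_{T'}\iff\mathcal D<\infty\ \text{ and }\ \operatorname{ind}(T,T')=0.$$

(ii) *If $n\ge3$, there is $h_0=h_0(n,\Delta,p)>0$ such that for $h\le h_0$,*

$$P_T\sim P_{T'}\iff\mathcal D<\infty.$$

The moment condition in (i) follows from the decay of $p$ assumed in [14]. For $K\ge2$, the sequences in Theorem 2.2(iii) give equivalent unlabelled samples, although their labelled samples are singular under every relabelling.

Nonzero indices do occur. If $\Delta\ge h$, moving half of one row of the grid by one step produces the grid with one node removed. This example and [10, Theorem 1.3] show that some restriction on $h$ is needed in (ii). Outside cases (i) and (ii), Theorem 2.3 reduces a nonzero index to the deletion problem of [10], which is not decided here.

The last result shows what can happen without regularity.

**Theorem 2.4** *Let $\Delta<h/2$.*

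(i) *If $p$ is bounded with compact support, then $P_T\perp P_{T'}$ unless*

$$\sum_i\|p(\cdot-t_i)-p(\cdot-t_i')\|_{L^2}^2<\infty.$$

*If $p$ is uniform on a ball of radius greater than $\Delta$, then $P_T\perp P_{T'}$ if and only if $\sum_i|t_i-t_i'|=\infty$.*

(ii) *If $n=1$ and $p(x)=\frac12|x|e^{-|x|}$, then $P_T\sim P_{T'}$ if and only if $\sum_i|t_i-t_i'|^2<\infty$.*

Shepp [11] also proved that, with labels, all $\ell^2$ displacements are undetectable only if the Fisher information is finite. The density in (ii) has infinite Fisher information, so this converse fails without labels.

The theorems are proved in Section 4. It remains open to characterize the densities for which all $\ell^2$ displacements of the grid are undetectable without labels.

## 3 Sample Distance and Node Distance

Put $\mu_T=\sum_i\delta_{t_i}$ and $\nu=\mu_T-\mu_{T'}$, so that $\mathcal D=\|G*\nu\|_2$. We first bound the distance between the samples from below, using exponentials of Parzen windows.

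Let $\mathcal W$ be the set of compactly supported Lipschitz functions $\varphi$ with $0\le\varphi\le\frac12$. For $\varphi\in\mathcal W$ define

$$\psi=\varphi*p,\qquad g_\varphi=-\log(1-\psi),\qquad F_x(X)=\prod_i\big(1-\varphi(x-x_i)\big).$$

A unit ball contains a bounded number of nodes, so $\psi*\mu_T=p*(\varphi*\mu_T)\le C$. In particular, $X$ is almost surely locally finite. Since $0\le g_\varphi\le2\psi$, independence gives

$$L_T(x):=\mathbf E_TF_x(X)=\exp\big(-g_\varphi*\mu_T(x)\big)\in[c,1].\tag{3.1}$$

**Lemma 3.1** *For $\varphi\in\mathcal W$, we have $\mathcal A(P_T,P_{T'})\le\exp(-c\|g_\varphi*\nu\|_2^2)$.*

**Proof** Let $a=(L_T-L_{T'})\mathbf 1_{B(0,R)}$ and $\Theta(X)=\int a(x)F_x(X)\,dx$. Then $\mathbf E_T\Theta-\mathbf E_{T'}\Theta=\|a\|_2^2$.

Removing a point $u$ from $X$ changes $\Theta$ by at most $b(u)=\int|a(x)|\varphi(x-u)\,dx\le\|\varphi\|_1$. The Schwarz inequality gives

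$$\sum_i\mathbf E_T\,b(x_i)^2\le\|\varphi\|_1\int a^2\,(\psi*\mu_T)\,dx\le C\|a\|_2^2.$$

Enumerate the points as $x_1,x_2,\dots$, and let $\mathcal F_j$ be generated by the first $j$ of them. The martingale differences of $\Theta$ are $D_j=Y_j-\mathbf E(Y_j\mid\mathcal F_{j-1})$, where

$$Y_j=\mathbf E\big(\Theta(X)-\Theta(X-\delta_{x_j})\mid\mathcal F_j\big),\qquad|Y_j|\le b(x_j).$$

Let $|\lambda|\,\|\varphi\|_1\le1$. From $e^s\le1+s+s^2$ for $|s|\le1$, we get $\mathbf E(e^{\lambda D_j}\mid\mathcal F_{j-1})\le\exp(\lambda^2\mathbf Eb(x_j)^2)$. Hence $\mathbf Ee^{\lambda(\Theta-\mathbf E\Theta)}\le\exp(C\lambda^2\|a\|_2^2)$ under both $T$ and $T'$. By the Schwarz inequality again,

$$\mathcal A(P_T,P_{T'})\le\big(\mathbf E_Te^{-\lambda\Theta}\;\mathbf E_{T'}e^{\lambda\Theta}\big)^{1/2}\le\exp\big\{(-\lambda/2+C\lambda^2)\|a\|_2^2\big\}.$$

Fix a small $\lambda>0$ and let $R\to\infty$. The lemma follows because $|L_T-L_{T'}|\ge c|g_\varphi*\nu|$ by (3.1). ■

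Although $\hat p$ may vanish on a large set, the powers of $\psi$ contained in $g_\varphi$ recover every frequency.

**Lemma 3.2** *Let $\lambda$ be a complex Radon measure for which each $\psi=\varphi*p$ with $\varphi\in\mathcal W$ is integrable. If $\int\psi^kd\lambda=0$ for all such $\psi$ and all $k\ge1$, then $\lambda=0$.*

**Proof** Apply the hypothesis to $\sum z_j\varphi_j$ with small $z_j\ge0$ and compare coefficients. This shows that $\lambda$ annihilates every product $\psi_1\cdots\psi_k$.

The functions $\psi$ lie in $C_0(\mathbb R^n)$ and have no common zero. They separate points, since otherwise $p(x-\cdot)=p(x'-\cdot)$ for some $x\ne x'$, and a density cannot be periodic. By the Stone–Weierstrass theorem, they generate a dense subalgebra of $C_0(\mathbb R^n)$. So every finite measure $\psi\lambda$ vanishes, and $\lambda=0$. ■

**Proposition 3.3** *If $w$ is a Schwartz function and $\hat w$ has compact support, then $\mathcal A(P_T,P_{T'})\le\exp(-c\|w*\nu\|_2^2)$.*

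**Proof** Fix $\omega\in\mathbb R^n$. For $0\le z\le1$, we have $\widehat{g_{z\varphi}}(\omega)=\sum_{k\ge1}z^k\widehat{\psi^k}(\omega)/k$. Lemma 3.2 with $d\lambda=e^{-\mathrm i\omega\cdot x}dx$ therefore gives some $\varphi\in\mathcal W$ with $\widehat{g_\varphi}(\omega)\ne0$.

By compactness, there are finitely many such functions $g_1,\dots,g_N$ with $\sum_l|\hat g_l|^2>0$ on the support of $\hat w$. By Wiener's lemma, the reciprocal of this sum agrees there with the Fourier transform of an $L^1$ function. Consequently $w=\sum_lv_l*g_l$ with $v_l\in L^1$.

Since $g_l*|\nu|$ is bounded, Fubini's theorem gives $w*\nu=\sum_lv_l*(g_l*\nu)$. Thus $\|w*\nu\|_2\le C\max_l\|g_l*\nu\|_2$, and Lemma 3.1 applies. ■

We next describe $\mathcal D$ by local moments. The idea of comparing nearby atoms through their moments comes from the theory of finite mixtures [5, 12].

By periodicity of the grid and compactness, there is $0<r<\min\{1,h\}$ such that every closed ball of radius $r$ contains at most $K$ nodes of any node sequence. We also take $r\le r_0$ if $p$ is regular, and $r<h-2\Delta$ if $\Delta<h/2$.

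Join two nodes of $T\cup T'$, counted with multiplicity, if their distance is at most $\delta=r/(2K)$. Call the connected components *clusters*. A connected set of $2K+1$ nodes would lie in a ball of radius $r$, which is impossible. So each cluster has diameter less than $r$ and contains at most $K$ nodes of each sequence.

For a cluster $E$, choose $u_E\in E$ and set

$$\nu_E=\nu|_E,\qquad M_E=\max_{|\alpha|\le2K-1}\Big|\int(x-u_E)^\alpha d\nu_E\Big|\le2K.$$

Call $E$ *balanced* if $\nu(E)=0$. An unbalanced cluster has $M_E\ge1$. With $\kappa(x)=(1+|x|)^{-n-1}$, the $\delta$-separation of the clusters gives

$$\sup_x\sum_E\kappa(x-u_E)\le C.\tag{3.2}$$

**Lemma 3.4** *If $f$ is smooth and $U$ is the convex hull of a cluster $E$, then*

$$\Big|\int f\,d\nu_E\Big|\le CM_E\max_{|\alpha|\le2K-1}\sup_U|D^\alpha f|.$$

**Proof** List the nodes of $E$ as $u_0,\dots,u_m$, where $m\le2K-1$. Let $\Sigma_j$ be the standard simplex, with volume $1/j!$. The Kergin interpolant, in Micchelli's form [8],

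$$Q(x)=\sum_{j=0}^m\int_{\Sigma_j}D^jf\Big(\sum_{l=0}^js_lu_l\Big)[x-u_0,\dots,x-u_{j-1}]\,ds,$$

agrees with $f$ at these nodes. Hence $\int f\,d\nu_E=\int Q\,d\nu_E$. Expanding $Q$ in powers of $x-u_E$ gives the bound. ■

We shall use the following observation twice. Suppose that $M,b$ are nonnegative sequences, $M$ is bounded, and $\Gamma$ is a symmetric nonnegative matrix with row sums at most $\frac12$. Then

$$M\le b+\Gamma M\quad\Longrightarrow\quad\|M\|_{\ell^2}\le2\|b\|_{\ell^2}.\tag{3.3}$$

Indeed, iteration gives $M\le\sum_{j\ge0}\Gamma^jb$, and $\Gamma$ has norm at most $\frac12$ on $\ell^2$ by Schur's test.

**Proposition 3.5** *There is a Schwartz function $w$, independent of $T,T'$ and with $\hat w$ compactly supported, such that*

$$\sum_EM_E^2,\qquad\|w*\nu\|_2^2,\qquad\mathcal D^2$$

*are each bounded by a constant multiple of the others.*

**Proof** Lemma 3.4 gives $|G*\nu(x)|\le C\sum_EM_E\,\kappa(x-u_E)$. By (3.2) and the Schwarz inequality, $\mathcal D^2\le C\sum M_E^2$. For any $w$ of the stated type, $\hat w/\hat G\in C_c^\infty$, so $\|w*\nu\|_2\le C\mathcal D$. It remains to choose $w$ so that $\sum M_E^2\le C\|w*\nu\|_2^2$.

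Take a real even Schwartz function $w_0$ with $\int w_0=1$ and $\hat w_0$ compactly supported. Put $w=\varepsilon^{-n}w_0(\cdot/\varepsilon)$. The constants below do not depend on $\varepsilon\in(0,1)$.

Choose smooth cutoffs $\chi_E$ equal to 1 on $E$, supported within distance $\delta/2$ of $E$, and with derivatives bounded uniformly in $E$. For $|\alpha|\le2K-1$, the function $f=\chi_E(x)(x-u_E)^\alpha$ is supported in $B(u_E,2)$ and satisfies

$$|D^\beta(f-f*w)(x)|\le C\varepsilon\,\kappa(x-u_E),\qquad|\beta|\le2K-1.$$

For $|x-u_E|\le4$, this follows from the Lipschitz bound on $D^\beta f$. For $|x-u_E|>4$, it follows from $|w(y)|\le C\varepsilon|y|^{-n-1}$. Now

$$\int(x-u_E)^\alpha d\nu_E=\int f\,d\nu=\int f\,(w*\nu)\,dx+\sum_{E'}\int(f-f*w)\,d\nu_{E'}.$$

Applying Lemma 3.4 to the last sum, we obtain

$$M_E\le C\|w*\nu\|_{L^2(B(u_E,2))}+C\varepsilon\sum_{E'}\kappa(u_E-u_{E'})M_{E'}.$$

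By (3.2), we can fix $\varepsilon$ so small that (3.3) applies. The balls $B(u_E,2)$ have bounded overlap, so the required bound follows. ■

The same moments bound the distance between the samples from above.

**Proposition 3.6** *Let $p$ be regular, and let $S\subset T$ and $S'\subset T'$ consist of the nodes in balanced clusters. Then $d_H(P_S,P_{S'})\le C\mathcal D$. If $\mathcal D<\infty$, then $P_S\sim P_{S'}$.*

**Proof** Let a balanced cluster $E$ contain the nodes $a_1,\dots,a_k$ of $T$. Their sampling points, listed in uniformly random order, have density

$$\pi(v)=\frac1{k!}\sum_{\tau}\prod_{l=1}^kp(v_l-a_{\tau(l)})\ge\frac1{k!}\prod_{l=1}^kp(v_l-a_l),$$

where $\tau$ runs over all permutations. Define $\pi'$ in the same way from $T'$. Möbius inversion over the partitions $\mathcal P$ of $\{1,\dots,k\}$ gives

$$k!\,\pi(v)=\sum_{\mathcal P}\prod_{B\in\mathcal P}\Big\{(-1)^{\#B-1}(\#B-1)!\sum_{j=1}^k\prod_{l\in B}p(v_l-a_j)\Big\}.$$

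Put $p^*(x)=\max_{|\alpha|\le2K-1}\sup_{|u|\le r}|D^\alpha p(x+u)|$. The inner sum and its counterpart for $T'$ are at most $k\prod_{l\in B}p^*(v_l-a_l)$. By Lemma 3.4, applied to $u\mapsto\prod_{l\in B}p(v_l-u)$, they differ by at most $CM_E\prod_{l\in B}p^*(v_l-a_l)$. Therefore $|\pi-\pi'|\le CM_E\prod_{l=1}^kp^*(v_l-a_l)$, and

$$d_H(\pi,\pi')^2\le\int\frac{(\pi-\pi')^2}{\pi}\le CM_E^2\Big(\int\frac{(p^*)^2}{p}\Big)^k\le CM_E^2.$$

The laws $P_S,P_{S'}$ are images under one map of the products of these densities over all balanced clusters. The quantity $d_H^2$ is subadditive over products and does not increase under a map. So Proposition 3.5 gives the first assertion. All factors are positive, and Kakutani's theorem [7] states that products of pairwise equivalent measures with $\sum d_H^2<\infty$ are equivalent. This gives the second. ■

## 4 Deriving the Detection Criteria

The unbalanced clusters require two facts about finite changes of the nodes. Their proofs adapt arguments given for the lattice in [6, 10].

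**Lemma 4.1** *Let $p>0$, and let $S,S'$ be subfamilies of node sequences. Then $P_S\sim P_{S'}$ or $P_S\perp P_{S'}$.*

**Proof** By symmetry, it suffices to derive singularity from $P_{S'}(\mathcal N)=0<P_S(\mathcal N)$. Let $\mathcal N_k$ be the set of configurations $Y$ such that $Y+\sum_{l=1}^k\delta_{v_l}\in\mathcal N$ for a set of $v\in\mathbb R^{nk}$ of positive Lebesgue measure. Let $\mathcal N^*$ be the event that, for some $k$, removing some $k$ points from $X$ leaves an element of $\mathcal N_k$.

Since $p>0$, Fubini's theorem shows that under $S'$ the removal of any fixed $k$ labels almost never leaves an element of $\mathcal N_k$. Hence $P_{S'}(\mathcal N^*)=0$.

Under $S$, let finite sets $I$ increase to the set of all labels. By backward martingale convergence and Kolmogorov's zero-one law, $\mathbf P(X\in\mathcal N\mid x_i,\ i\notin I)\to P_S(\mathcal N)>0$ almost surely. Hence $P_S(\mathcal N^*)=1$. ■

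Let $T^{(k)}$ denote $T$ with $k$ nodes deleted. If $p>0$, moving finitely many nodes preserves the equivalence class of the law. So the class of $P_{T^{(k)}}$ does not depend on which nodes are deleted.

**Proposition 4.2** *Let $p>0$ and $k\ge1$. If $n\le2$ and $\int|x|^np\,dx<\infty$, then $P_{T^{(k)}}\perp P_T$. If $n\ge3$ and $h\le h_0(n,\Delta,p)$, then $P_{T^{(k)}}\sim P_T$.*

**Proof** First let $n\le2$, and let $\xi,\xi'$ be independent with density $p$. For $0<\varepsilon<1$, choose an even smooth $\theta\ge0$ supported in $B(0,\varepsilon)$, with $\int\theta=1$ and $\int\theta^2|\omega|^nd\omega\le\varepsilon$. A normalized cutoff of $|\omega|^{-n}$ will do, because this function is not integrable at 0. Put $\phi(x)=\int\theta(\omega)e^{\mathrm i\omega\cdot x}d\omega$.

Functions $f$ with spectrum in the unit ball satisfy the Plancherel–Pólya inequality $\sum_i|f(t_i)|^2\le C\|f\|_2^2$. Since $1-\cos s\le|s|^n$, we get

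$$\sum_i\operatorname{Var}\phi(x_i)=\frac12\mathbf E\sum_i|\phi(t_i+\xi)-\phi(t_i+\xi')|^2\le C\,\mathbf E|\xi-\xi'|^n\int\theta^2|\omega|^nd\omega\le C\varepsilon.$$

Also $|\phi|\le1$, and $\phi\to1$ pointwise as $\varepsilon\to0$. So $\int\phi\,dX-\mathbf E_T\int\phi\,dX$ tends in probability to 0 under $T$ and to $-k$ under $T^{(k)}$. This proves singularity.

Now let $n\ge3$ and $h\le1$. By [2, Theorem 1.3], there is a random oriented nearest neighbour path $0=v_0,v_1,\dots$ in $\mathbb Z^3\subset\mathbb Z^n$ with the following property. The number $N$ of edges shared by two independent copies satisfies $\mathbf P(N\ge l)\le C\vartheta^l$, for an absolute constant $\vartheta<1$.

Let $L=\lfloor1/h\rfloor$ and $i_0=0$. Given the path, choose the labels $i_j$, $j\ge1$, independently and uniformly from the blocks

$$L(v_{j-1}+v_j)+\{0,\dots,L-1\}^n.$$

Different edges give disjoint blocks, and none contains 0. Moreover, $|t_{i_j}-t_{i_{j-1}}|\le R:=2+\sqrt n+2\Delta$. By positivity of $p$ and continuity of translation in $L^1$,

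$$\beta:=\min_{|u|\le R}\int\min\{p(x),p(x-u)\}\,dx>0.$$

Let $q_j$ be the density proportional to $\min\{p(\cdot-t_{i_{j-1}}),p(\cdot-t_{i_j})\}$. It is at most $\beta^{-1}$ times either of these two densities.

Form $S$ from $T$ by deleting $k-1$ labels with negative coordinates, and form $S'$ by also deleting the label 0. Modify the labelled sample of $S$ by drawing $x_{i_{j-1}}$ from $q_j$ for every $j\ge1$. Modify that of $S'$ by drawing $x_{i_j}$ from $q_j$. The two modified samples have the same unlabelled law $Q$.

In either case, consider the likelihood ratio of the modified labelled law to the original one on a finite set of labels. Expand its second moment using two independent copies of $\{i_j\}$. A label used by both copies contributes a factor at most $\beta^{-1}$, and every other label contributes 1. A shared edge produces a shared label with probability $L^{-n}$, independently of the other edges. So the second moment is at most

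$$\beta^{-1}\mathbf E\,(1+\beta^{-1}L^{-n})^N.$$

This is finite once $h$ is so small that $(1+\beta^{-1}L^{-n})\vartheta<1$. The likelihood ratios then form $L^2$-bounded martingales, so $Q\ll P_S$ and $Q\ll P_{S'}$. Lemma 4.1 gives $P_{T^{(k-1)}}\sim P_{T^{(k)}}$ for every $k\ge1$. ■

We can now prove the main results.

**Proof of Theorem 2.1** Part (i) follows from Propositions 3.3 and 3.5, and it implies the lower bound in (ii). If $\mathcal D$ is smaller than a suitable constant, then $\sum M_E^2<1$, so all clusters are balanced. Proposition 3.6 then gives $d_H\le C\mathcal D$. Otherwise we use $d_H\le\sqrt2$. ■

**Proof of Theorem 2.2** For $|t-t'|\le1$, we have $|G(x-t)-G(x-t')|\le C|t-t'|\kappa(x-t)$. By the Schwarz inequality, an $\ell^2$ pairing therefore gives $\mathcal D<\infty$.

Conversely, let $\mathcal D<\infty$. Then $\sum M_E^2<\infty$, so only finitely many clusters are unbalanced. Let a balanced cluster $E$ have nodes $a_1,\dots,a_k$ from $T$ and $a_1',\dots,a_k'$ from $T'$. There is a unit vector $e$ with

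$$|e\cdot(a_j-a_l')|\ge c|a_j-a_l'|\qquad\forall\,j,l,$$

because for small $c$ each condition excludes less than a fraction $K^{-2}$ of the sphere.

The numbers $e\cdot(a_j-u_E)$ and $e\cdot(a'_j-u_E)$ lie in $[-1,1]$, and their power sums up to order $k$ differ by at most $CM_E$. By Newton's identities, so do the coefficients of the two monic polynomials with these roots. Ostrowski's theorem [9, Appendix A] matches the roots of two such polynomials to within $CM_E^{1/k}$. After renumbering, we thus have

$$\max_j|a_j-a_j'|^k\le CM_E.\tag{4.1}$$

Since $k\le K$, these matchings form an $\ell^{2K}$ pairing.

Given any pairing, collect the finitely many clusters that contain an unpaired node or a node whose partner is more than $\delta$ away. Their paired nodes are paired among themselves, and every other cluster is paired within itself. Hence

$$\#A-\#A'=\sum_E\nu(E),\tag{4.2}$$

which proves (i).

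If $T'$ is the grid, then $k=1$ in (4.1), since $r<h$. If $\Delta<h/2$, then $t_i$ and $t_i'$ form either one cluster, with $M_E$ comparable to $|t_i-t_i'|$, or two singleton clusters, with $M_E=1$ and $\delta<|t_i-t_i'|\le2\Delta$. So (ii) follows from Proposition 3.5.

For (iii), note that $K$ is a nondecreasing integer function of $\Delta/h$. Away from its jumps, some point $z$ has $K$ grid points at distance strictly less than $\Delta$. Fix an integer $N>(2\Delta+1)/h$, and for $l\ge2$ put

$$z_l=z+lNh\,e_1,\qquad\varepsilon_l=\varepsilon\,(l\log^2l)^{-1/(2K)},$$

where $e_1$ is the first coordinate vector and $\varepsilon>0$ is small. Let $s_1,\dots,s_K$ and $s_1',\dots,s_K'$ be the points at which the Chebyshev polynomial of degree $K$ equals $0$ and $\frac12$, respectively. These sets are real and disjoint, and their power sums agree up to order $K-1$.

Move the $K$ grid points near $z_l$ to $z_l+\varepsilon_ls_je_1$ to form $T$, and to $z_l+\varepsilon_ls_j'e_1$ to form $T'$. Taylor's formula gives $|G*\nu(x)|\le C\sum_l\varepsilon_l^K\kappa(x-z_l)$, so $\mathcal D<\infty$. The identity is a pairing, so the index is zero. However, each node of $T$ moved near $z_l$ is at distance at least $c\varepsilon_l$ from every node of $T'$, and $\sum\varepsilon_l^q=\infty$ for $q<2K$. ■

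**Proof of Theorem 2.3** The dichotomy is Lemma 4.1, and the case $\mathcal D=\infty$ is covered by Theorem 2.1. Let $\mathcal D<\infty$. Interchanging $T$ and $T'$ if necessary, assume that the index $k$ is nonnegative.

Proposition 3.6 gives $P_S\sim P_{S'}$. The family $T\setminus S$ has a finite number $m$ of nodes, and $T'\setminus S'$ has $m-k$ nodes by (4.2). Adding $m-k$ independent points with positive densities to both samples preserves equivalence. Hence $P_{T'}\sim P_{T^{(k)}}$. Statements (i) and (ii) now follow from Proposition 4.2. ■

**Proof of Theorem 2.4** (i) Suppose that $P_T$ and $P_{T'}$ are not singular. Then $\sum|t_i-t_i'|^2<\infty$ by Theorems 2.1 and 2.2. By Lemma 3.1 and (3.1), also $L_T-L_{T'}\in L^2$ for each $\varphi\in\mathcal W$.

For a bounded function $a$ with compact support, consider the statistic

$$\Theta(X)=\sum_ia(x_i)\prod_{j\ne i}\big(1-\varphi(x_i-x_j)\big).$$

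Terms with distant labels are independent and $p*\mu_T$ is bounded, so $\operatorname{Var}\Theta\le C\|a\|_2^2$ under both laws. The mean under $T$ is $\int aU_T$, where

$$U_T=L_T\cdot\big((p\chi)*\mu_T\big),\qquad\chi=\frac1{1-\psi}.$$

Take $a$ to be $U_T-U_{T'}$ restricted to larger and larger balls. If $\|a\|_2\to\infty$, Chebyshev's inequality would give singularity. Hence $U_T-U_{T'}\in L^2$, and (3.1) yields $(p\chi)*\nu\in L^2$.

Put $d_i=p(\cdot-t_i)-p(\cdot-t_i')$. Since $\chi$ is Lipschitz and $\sum|t_i-t_i'|^2<\infty$, we conclude that

$$V\chi:=\sum_i\chi(\cdot-t_i)\,d_i\in L^2.$$

Choose a closed ball $B=B(0,R)$ such that each $d_i$ is supported in $t_i+B$. A measure on $B$ annihilating all the functions $1/(1-z\psi)$, $0\le z\le1$, vanishes by Lemma 3.2. So the span of the functions $\chi$ is dense in $C(B)$.

Take a continuous partition of unity $\chi_1,\dots,\chi_N$ on $B$ whose supports have diameter less than $h-2\Delta$. Approximate each $\chi_l$ uniformly within $\varepsilon$ by an element $\tilde\chi_l$ of that span. The terms of $V\chi_l$ have disjoint supports, so

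$$\|d_i\|_2\le\sum_l\|V\chi_l\|_{L^2(t_i+B)}\le\sum_l\|V\tilde\chi_l\|_{L^2(t_i+B)}+N\varepsilon\sum_{j:\,|t_j-t_i|\le2R}\|d_j\|_2.$$

For small $\varepsilon$, (3.3) gives $\sum\|d_i\|_2^2<\infty$.

For the uniform density on the ball, the affinities $\mathcal A_i$ of $p(\cdot-t_i)$ and $p(\cdot-t_i')$ are positive. Both $1-\mathcal A_i$ and $\|d_i\|_2^2$ are comparable to $|t_i-t_i'|$. So $\sum|t_i-t_i'|=\infty$ implies singularity, while otherwise $\mathcal A(P_T,P_{T'})\ge\prod_i\mathcal A_i>0$.

(ii) Necessity follows from Theorems 2.1 and 2.2. For sufficiency, group the nodes in pairs $(s,t)=(t_{2j},t_{2j+1})$, so that $h-2\Delta\le t-s\le h+2\Delta$. In random order, the two sampling points have density

$$\pi_{s,t}(v)=\tfrac12\big\{p(v_1-s)p(v_2-t)+p(v_2-s)p(v_1-t)\big\}.$$

Let $W(v)=e^{-|v_1-s|-|v_2-s|}$. Each $v_l$ is at distance at least $(t-s)/2$ from one of $s,t$. It follows that

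$$\pi_{s,t}(v)\ge c\,W(v)\min\big\{1,\,|v-(s,s)|,\,|v-(t,t)|\big\}.$$

On the other hand, almost everywhere,

$$|\nabla_{s,t}\pi_{s,t}(v)|\le C\,W(v)(1+|v_1-s|)(1+|v_2-s|).$$

Since $1/|v|$ is locally integrable in the plane, $\int|\nabla_{s,t}\sqrt{\pi_{s,t}}|^2dv\le C$. Integrating along the segment from $(s,t)$ to the corresponding pair $(s',t')$ of $T'$, we get

$$d_H(\pi_{s,t},\pi_{s',t'})^2\le C\big(|s-s'|^2+|t-t'|^2\big).$$

These densities are positive almost everywhere, so Kakutani's theorem gives $P_T\sim P_{T'}$. ■
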